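# Loopy Belief Propagation Can Converge on Every Finite Cover Despite a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatikonda and Jordan showed that loopy belief propagation (LBP) converges when its computation tree carries a unique Gibbs measure. We show that the converse fails even if convergence is assumed on every finite graph with the given computation tree. For every sufficiently large even degree we construct a three-state pairwise model with two kinds of edges, no hard constraints, and a fixed self-potential. At every coupling strength, parallel LBP converges on all of these graphs, from every initialization, in logarithmic time. Yet at strong coupling the tree has uncountably many phases. With four states a single interaction matrix suffices, and the result holds on all regular graphs of the given degree. In both models the Gibbs sampler mixes in $O(N\log N)$ steps on every such graph with $N$ nodes. The convergence result is impossible with two states, and its logarithmic time cannot be improved.

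## 1 Introduction

Loopy belief propagation (LBP) estimates the marginals of a graphical model by passing messages along its edges. Tatikonda and Jordan [13] proved that it converges whenever the Gibbs measure on the computation tree is unique. It is natural to ask how much is lost in this implication.

Sharper testable conditions have since been found by Ihler, Fisher and Willsky [7] and by Mooij and Kappen [9]. These are contraction estimates whose rates pass to every cover of the graph, so they too imply uniqueness on the tree (see Proposition 3.2). Some guarantees do reach past uniqueness. Koehler [8] treats ferromagnetic Ising models from a special initialization. Watanabe and Fukumizu [15] prove that the fixed point is unique on certain frustrated graphs at any coupling strength. Both results concern binary models, for which a phase transition always produces several fixed points on some 2-cover.

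With more states the relation between trees and graphs is less clear. Sly [12] found a model that has uniqueness on a regular tree but not on another graph of the same degree. In the direction that concerns us, the closest example we know is that of proper $d$-colorings of the $d$-regular tree. They have many Gibbs measures, although the tree recursion has only one solution of period at most two [1, 4]. That example concerns only very symmetric messages, and its phase transition disappears when the constraints are softened [16].

All covers of a graph have the same computation tree. The strongest converse hypothesis for the parallel algorithm is therefore convergence on every finite cover, from every initialization, to one fixed point. This paper shows that even this does not imply uniqueness. The results, for all sufficiently large degrees $d$, are these:

- First, we construct a three-state model with two kinds of edges ($d$ even) and a four-state model with one kind. Each has a fixed self-potential and a coupling strength $\beta$. For large $\beta$ the computation tree has uncountably many phases (Proposition 4.1).

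- Second, for every $\beta>0$ and every finite graph $(S,E)$ with that computation tree, parallel LBP has a unique fixed point $m^*$, and
$$\|m^n_{ij}-m^*_{ij}\|_{TV}\le |S|^C\,2^{-n}$$
from every initialization, where $C$ is an absolute constant (Proposition 5.2). Thus the uniqueness threshold is finite while the convergence threshold is infinite.

- Third, for every $\beta>0$ the Gibbs sampler on these graphs mixes in $O_d(|S|\log|S|)$ steps, and the tree has exactly one invariant Gibbs measure (Propositions 6.2 and 6.3).

- Finally, the separation is optimal in two respects. The converse does hold for binary models, and it holds in general if the convergence time on covers is $o(\log|S|)$ (Propositions 3.1 and 3.2).

## 2 Background and the LBP Algorithm

This section fixes notation and records the facts that we need about Gibbs measures on trees.

### 2.1 Potentials and Messages

Let $(S,E)$ be a graph, $\partial i$ the set of neighbors of $i$, and $\mathcal X$ a finite set of states. A *pairwise potential* consists of real-valued functions $\Phi_i$ on $\mathcal X$ and $\Phi_{ij}$ on $\mathcal X^2$. On a finite graph the Gibbs measure is proportional to
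$$\exp\Big(-\sum_i\Phi_i(\omega_i)-\sum_{\{i,j\}\in E}\Phi_{ij}(\omega_i,\omega_j)\Big).$$
We write $\delta(f)=\max f-\min f$.

**Definition 2.1** *A message $m_{ij}$ is a positive probability vector on $\mathcal X$. The LBP algorithm updates all directed edges in parallel by*
$$m^{n+1}_{ij}(s)\ \propto\ \sum_{t\in\mathcal X}e^{-\Phi_{ij}(t,s)-\Phi_i(t)}\prod_{k\in\partial i\setminus j}m^n_{ki}(t).\tag{1}$$

### 2.2 Covers and the Computation Tree

A *cover* of $(S,E)$ is a graph with a homomorphism onto $(S,E)$ that is bijective on every neighborhood. It inherits the potential. The infinite *computation tree* of a connected graph is its universal cover. A *phase* is an extremal Gibbs measure.

**Proposition 2.1** *Consider a pairwise potential on a locally finite tree.*

*(1) Subsequential limits of Gibbs distributions on growing balls, with any boundary conditions, are Gibbs measures. Every Gibbs measure is a mixture of phases.*

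*(2) Every phase is a Markov chain. The Gibbs measures that are Markov chains correspond one-to-one to the fixed points of the update (1) on the tree.*

**Proof:** See Theorems 4.17, 7.26, 12.6 and 12.12 of [5]. The translation from boundary laws to messages is in Section 4.2 of [13]. □

In particular, the Gibbs measure on the tree is unique exactly when the update has one fixed point there.

## 3 Two Partial Converses

We begin with two limits on what a counterexample can achieve. In both, $(S,E)$ is finite and connected. The first is the usual monotonicity argument, applied to the attractive 2-cover of Ruozzi and Jebara [11]. We include it for completeness.

**Proposition 3.1** *Let $|\mathcal X|=2$. If LBP has a unique fixed point on every 2-cover, then the computation tree has a unique Gibbs measure.*

**Proof:** In log-odds the update reads $z_{ij}=\varphi_{ij}(\sum_{k\in\partial i\setminus j}z_{ki})$. Each $\varphi_{ij}$ is bounded, continuous and monotone. Its direction is a sign $\sigma_{ij}=\sigma_{ji}$.

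Give every directed edge a compact interval containing the ranges of all the $\varphi_{ij}$, and iterate the update on intervals. They decrease to intervals $[z^-_{ij},z^+_{ij}]$, which contain the corresponding messages of every fixed point on the tree. For $\varsigma=\pm$ the endpoints satisfy
$$z^{\varsigma}_{ij}=\varphi_{ij}\Big(\sum_{k\in\partial i\setminus j}z^{\varsigma\sigma_{ij}}_{ki}\Big).$$
Form the 2-cover in which $(i,\varsigma\sigma_{ij})$ is adjacent to $(j,\varsigma)$. Sending $z^\varsigma_{ij}$ into $(j,\varsigma)$ gives a fixed point, and exchanging the sheets gives another. They must agree, so $z^+=z^-$. □

**Proposition 3.2** *Suppose that the computation tree has more than one Gibbs measure. Then there is $c>0$ with the following property. For every $n$ there is a cover with at most $|S|^{n+3}$ nodes on which two runs of LBP differ at time $n$, on some edge, by at least $c$ in total variation.*

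**Proof:** Choose two fixed points on the tree that differ by $c>0$ on an edge $(u,v)$. The ball of radius $n+1$ about $u$ has $b\le|S|^{n+2}$ nodes. Number them, and identify the $l$th with $(i,l)$, where $i$ is its image in $S$.

For each $\{i,j\}\in E$, the edges of the ball form a partial matching between $\{i\}\times\{1,\dots,b\}$ and $\{j\}\times\{1,\dots,b\}$. Completing these matchings gives a cover that contains the ball. Initialize the messages in the ball with either fixed point, and the rest arbitrarily. The message on $(u,v)$ does not change during the first $n$ iterations. □

A counterexample therefore needs at least three states, and its worst-case convergence time must grow at least logarithmically. We now meet both bounds.

## 4 The Models

This section defines the models, constructs their phases, and proves the inequality that keeps those phases off finite graphs.

### 4.1 The Potentials

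Let $\varepsilon>0$ be a sufficiently small absolute constant, and put
$$K=\varepsilon^{-1},\qquad L=\varepsilon^{-3}.$$
Fix any integer $d\ge\varepsilon^{-5}$. Then fix $\beta_0\ge\varepsilon^{-2}\ln4$ sufficiently large, depending only on $d$. Constants implied by $O(\cdot)$ do not depend on $\varepsilon$, $d$, $\beta_0$, the coupling strength or the graph.

The states are $\mathcal X=\{0\}\cup\mathcal Y$, where $\mathcal Y=\{1,\dots,r\}$. A model is specified by a vector $g\in\mathbb R^{\mathcal Y}$ and, for each edge color, vectors $w,a\in\mathbb R^{\mathcal Y}$:

| Model | $g$ | Edges | $w$ | $a$ |
|---|---|---|---|---|
| three-state ($r=2$) | $(5/4,\,1)$ | red | $(0,0)$ | $(0,1)$ |
| | | blue | $(1,0)$ | $(0,0)$ |
| four-state ($r=3$) | $(9/4,\,0,\,1/4)$ | all | $(4,0,1)$ | $(-1,1,2)$ |

Set $g(0)=a(0)=0$. In the three-state model $d$ is even, and a graph is *admissible* if every node has $d/2$ red and $d/2$ blue edges. In the four-state model every $d$-regular graph is admissible.

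Finite admissible graphs exist, for example a suitably colored $K_{d,d}$. Their covers are admissible. For each model, all connected admissible graphs have the same computation tree $\mathbb T$.

For each color define a symmetric matrix $U$ by
$$U(0,0)=L,\qquad U(0,t)=Ka(t),\qquad U(s,t)=-w(s)\mathbf 1\{s=t\}\qquad(s,t\in\mathcal Y).$$
Let $\tilde U$ be any symmetric matrix whose entries are within $\varepsilon^2$ of those of $U$. Our results thus hold on an open set of interactions. The symbols $U,\tilde U,w,a$ always refer to the color of the edge under discussion.

**Definition 4.1** *Let $h=10dL\beta_0$. The potential with coupling strength $\beta>0$ is*
$$\Phi_i(s)=h\,\mathbf 1\{s\ne0\},\qquad \Phi_{ij}(s,t)=-\beta\big(\tilde U(s,t)+g(s)+g(t)\big).$$

All remaining propositions apply to both models. We will often use the bounds $0\le g\le3$, $0\le w\le4$, $-1\le a\le2$, $\delta(\tilde U)\le2L$ and $L\le\varepsilon^2d$.

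The idea is easiest to see with three states. A node prefers $0$ unless almost all of its neighbors are nonzero and almost all of its red neighbors are in state $1$. It then prefers $1$ to $2$ only if about half or more of its blue neighbors are in state $2$. On a tree these demands can be passed to the children forever. On a finite graph the first forces almost all nonzero nodes into state $1$, and the second cannot be met. A similar conflict between frequencies underlies Piantadosi's subshifts without periodic points on free groups [10].

### 4.2 Phases on the Computation Tree

**Proposition 4.1** *If $\beta\ge10\varepsilon^{-5}\beta_0$, then $\mathbb T$ has uncountably many phases.*

**Proof:** To each $s\in\mathcal Y$ assign the distribution $\nu_s$ of edge colors and neighboring states shown below. Let $p_s(t)$ be $g(t)$ plus the $\nu_s$-average of $U(t,\cdot)$.

| Model | $s$ | $\nu_s$ | $(p_s(0),\dots,p_s(r))$ |
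|---|---|---|---|
| three-state | 1 | half red in state 1, half blue in state 2 | $(0,\ \frac54,\ 1)$ |
| | 2 | half red and half blue, all in state 1 | $(0,\ \frac34,\ 1)$ |
| four-state | 1 | $(\frac12-\frac\varepsilon{16},\ \frac12+\frac\varepsilon{16},\ 0)$ on $\mathcal Y$ | $(\frac18,\ \frac14+\frac\varepsilon4,\ 0,\ \frac14)$ |
| | 2 | $(\frac7{10},\ 0,\ \frac3{10})$ on $\mathcal Y$ | $(-\frac K{10},\ -\frac{11}{20},\ 0,\ -\frac1{20})$ |
| | 3 | $(1,0,0)$ on $\mathcal Y$ | $(-K,\ -\frac74,\ 0,\ \frac14)$ |

In every row $p_s(s)$ exceeds the other entries by at least $\varepsilon/4$.

Root the tree. Call $\xi:\mathbb T\to\mathcal Y$ *self-supporting* if at each node $i$ the numbers of children of each color and state are within $3$ of those prescribed by $d\nu_{\xi_i}$. Such configurations can be built level by level, with a free choice for one child of every node. Hence there are uncountably many.

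Impose such a $\xi$ at depth $n$. For a node $i$ of smaller depth put
$$\rho_i(t)=dg(t)-\frac h\beta\mathbf 1\{t\neq0\}+\sum_{k\text{ child of }i}M_k(t).$$
Here $M_k(t)=\tilde U(t,\xi_k)$ if $k$ has depth $n$, and otherwise
$$M_k(t)=\beta^{-1}\ln\sum_{t'}e^{\beta(\tilde U(t,t')+\rho_k(t'))}.$$
We claim that $\rho_i(\xi_i)\ge\rho_i(t)+3L$ for $t\ne\xi_i$, and we argue by induction toward the root. For a child $k$ of depth less than $n$, the claim makes $t'=\xi_k$ the largest term in the sum. So for every child, $M_k(t)=U(t,\xi_k)+O(\varepsilon^2)$ up to a constant independent of $t$. Since $h/\beta\le\varepsilon^2d$,
$$\rho_i(t)=\text{const}+d\,p_{\xi_i}(t)+O(\varepsilon^2d).$$
The gap is at least $\varepsilon d/4-O(\varepsilon^2d)\ge3L$, which proves the claim.

Given the states outside the subtree of $i$, with the parent in state $s$, the law of $\omega_i$ is proportional to $e^{\beta(\tilde U(s,t)+\rho_i(t))}$. At the root the term $\tilde U$ is absent. Thus $\omega_i=\xi_i$ with probability at least $3/4$, given any states at the earlier nodes in breadth-first order. This property passes to a subsequential limit $\mu_\xi$, which is a Gibbs measure.

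By the strong law for bounded martingale differences, along any fixed infinite set of nodes a sample of $\mu_\xi$ agrees with $\xi$ with lower frequency at least $3/4$. If $\xi$ and $\xi'$ differ at infinitely many nodes, $\mu_\xi$ and $\mu_{\xi'}$ are therefore mutually singular. We obtain uncountably many mutually singular Gibbs measures. If there were only countably many phases, all of these would be absolutely continuous with respect to one probability measure, which is impossible. □

### 4.3 A Counting Inequality on Finite Graphs

The *support* of a configuration is its set of nonzero nodes. We next measure how far one configuration $y$ is from being sustained by another configuration $x$. For $t\in\mathcal X$ and $s\in\mathcal Y$ put
$$f_j(t)=\frac1d\,\big|\{i\in\partial j:x_i=t\}\big|,\qquad \pi_j(s)=g(s)-\frac1d\sum_{i\in\partial j}w(s)\mathbf 1\{x_i=s\}.$$

**Definition 4.2** *The defect at a node $j$ with $y_j\ne0$ is*
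$$e_j=\max\Big\{f_j(0),\ \ \frac1d\sum_{i\in\partial j}a(x_i),\ \ \pi_j(r)-\pi_j(y_j)\Big\}.$$
*The total defect $D(x,y)$ is the sum of $e_j$ over the support of $y$.*

Note that $0\le e_j\le7$, and that the definition does not involve $\varepsilon$.

**Proposition 4.2** *There is an absolute constant $C_0\ge1$ with the following property. Let $x^0,\dots,x^{130}$ be configurations on a finite admissible graph, with supports of sizes $N_0,\dots,N_{130}$. Then $N_0\le C_0\Delta$, where*
$$\Delta=\sum_{n=0}^{129}\Big(D(x^n,x^{n+1})+|N_{n+1}-N_n|\Big).$$

**Proof:** Let $A_n$ be the support of $x^n$, and let $A^t_n=\{i:x^n_i=t\}$. Every $N_n$ is within $\Delta$ of $N_0$. For $j\in A_{n+1}$, the quantities $f_j$ and $e_j$ refer to the pair $(x^n,x^{n+1})$.

*Three states.* A node $j\in A_{n+1}$ has at most $e_jd$ zero neighbors and at most $e_jd$ red neighbors in state $2$. So it has at least $(\frac12-2e_j)d$ red neighbors in $A^1_n$. Counting red edges gives $|A^1_n|\ge N_{n+1}-4\Delta$. Hence $|A^2_0|$ and $|A^2_1|$ are $O(\Delta)$.

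A node $j\in A^1_1$ has $\pi_j(2)-\pi_j(1)\le e_j$. It therefore has at most $(\frac14+e_j)d$ blue neighbors in $A^1_0$, and at least $(\frac14-2e_j)d$ blue neighbors in $A^2_0$. Counting blue edges gives $|A^1_1|\le2|A^2_0|+8\Delta$. Thus $N_1=O(\Delta)$, as required.

*Four states.* Here we compare times two steps apart, as in the theorem of Goles and Olivos on symmetric threshold networks [6]. Put
$$\langle P,Q\rangle=\frac1d\,\big|\{(j,i)\in P\times Q:\{i,j\}\in E\}\big|.$$
This form is symmetric, and $\langle P,S\rangle=|P|$. We have $\langle A_{n+1},A_n^c\rangle\le D(x^n,x^{n+1})$, and hence
$$\langle A_n,A_{n+1}^c\rangle=N_n-N_{n+1}+\langle A_{n+1},A_n^c\rangle\le\Delta.$$
It follows that
$$|A_{n-1}\setminus A_{n+1}|\le\langle A_{n-1},A_n^c\rangle+\langle A^c_{n+1},A_n\rangle\le2\Delta.\tag2$$

For $j\in A_{n+1}$ we have $-f_j(1)+f_j(2)+2f_j(3)\le e_j$ and $f_j(0)\le e_j$. The four fractions sum to one, so
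$$2f_j(1)\ge1+f_j(3)-2e_j.\tag3$$
For $j\in A^1_{n+1}$ we also have $4f_j(1)-f_j(3)\le2+e_j$. With (3) this gives
$$2f_j(1)\le1+3e_j,\qquad f_j(2)+f_j(3)\ge\tfrac12-3e_j.\tag4$$
For $j\in A^2_{n+1}$ we have
$$f_j(3)\ge\tfrac14-e_j.\tag5$$

Now let $1\le n\le129$. Then
$$\begin{aligned}|A^1_n|&\ge2\langle A^1_n,A^1_{n-1}\rangle-O(\Delta)\\&\ge|A^1_{n-1}|+\langle A^1_{n-1},A^3_n\rangle-O(\Delta)\\&\ge|A^1_{n-1}|+\tfrac12|A^3_n|-O(\Delta).\end{aligned}\tag6$$
The first line sums (4) over $A^1_n$. The second uses symmetry and sums (3), for the pair $(x^n,x^{n+1})$, over $A^1_{n-1}\cap A_{n+1}$. By (2) this omits only $O(\Delta)$ nodes of $A^1_{n-1}$. The third uses symmetry and sums (3), for the pair $(x^{n-1},x^n)$, over $A^3_n$.

For $1\le n\le128$, summing (3), (4) and (5) in turn gives
$$\tfrac12N_0\le|A^1_{n+1}|+O(\Delta)\le2|A^2_n|+2|A^3_n|+O(\Delta)\le8|A^3_{n-1}|+2|A^3_n|+O(\Delta).$$
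Together with (6), this shows that $|A^1_n|\ge|A^1_{n-2}|+N_0/32-O(\Delta)$ for $2\le n\le128$. Summing over even $n$ yields $|A^1_{128}|\ge2N_0-O(\Delta)$. But $|A^1_{128}|\le N_0+\Delta$, so $N_0=O(\Delta)$. □

## 5 Convergence of LBP

Fix a finite admissible graph and any run of LBP. We first show that every node comes to favor state $0$, and then that the update contracts. Put
$$M^n_{ij}(s)=\beta^{-1}\ln m^n_{ij}(s)-g(s),\qquad R^n_i(s)=dg(s)-\frac h\beta\mathbf 1\{s\ne0\}+\sum_{k\in\partial i}M^n_{ki}(s).$$
The belief at $i$ is proportional to $e^{\beta R^n_i}$. The update (1) becomes
$$M^{n+1}_{ij}(s)=\text{const}+\beta^{-1}\ln\sum_te^{\beta(\tilde U(s,t)+R^n_i(t)-M^n_{ji}(t))}.\tag7$$
In particular $\delta(M^n_{ij})\le2L$ for $n\ge1$.

**Definition 5.1** *Node $i$ is active at time $n$ if*
$$\max_{\mathcal Y}R^n_i\ge R^n_i(0)-4L-\beta_0/\beta.$$
*Its label $x^n_i$ is then the largest $s\in\mathcal Y$ with $R^n_i(s)\ge\max_{\mathcal Y}R^n_i-10$. An inactive node has label $0$.*

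A node with nearly tied states can send messages that resemble several states at once. Taking the largest of these states as its label will give bounds in the direction required by Proposition 4.2.

**Proposition 5.1** *For every $\beta>0$, no node is active at any time $n\ge n_0$, where $n_0=O(\log|S|)$ does not depend on the initialization.*

**Proof:** If $\beta<\beta_0$, then for $n\ge1$ and $s\in\mathcal Y$,
$$R^n_i(s)-R^n_i(0)\le3d+2dL-10dL\beta_0/\beta<-4L-\beta_0/\beta.$$
We may therefore assume $\beta\ge\beta_0$. Let $N_n$ be the number of active nodes at time $n$.

*Clean and spoiled messages.* Fix $n\ge1$ and a directed edge $(i,j)$. Let $\rho=R^n_i-M^n_{ji}$, shifted so that $\max_{\mathcal Y}\rho=0$, and define
$$\hat M_{ij}(s)=\max_{t\in\mathcal X}\big(U(s,t)+\rho(t)\big).$$
By (7), $M^{n+1}_{ij}$ is within $2\varepsilon^2$ of $\hat M_{ij}$ up to an additive constant. Call this message *clean* if $\rho(0)\le-3K$, and *spoiled* otherwise. For $s\in\mathcal Y$ the entries of $U$ give
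$$\text{clean:}\qquad -w(s)\le\hat M_{ij}(s)\le0,\qquad \hat M_{ij}(0)\ge-K;\tag8$$
$$\text{spoiled:}\qquad -K\le\hat M_{ij}(s)-\rho(0)\le3K,\qquad \hat M_{ij}(0)\ge\rho(0)+L.\tag9$$
If $i$ is inactive at time $n$, then $\rho(0)\ge2L$ and the message is spoiled.

Suppose that $j$ is active at time $n+1$, and let $s^*$ maximize $R^{n+1}_j$ on $\mathcal Y$. Then $R^{n+1}_j(0)-R^{n+1}_j(s^*)\le5L\le d$, so
$$\sum_{i\in\partial j}\big(\hat M_{ij}(0)-\hat M_{ij}(s^*)\big)\le5d.\tag{10}$$
Clean terms are at least $-K$, and spoiled terms are at least $L-3K$. Hence an active node receives only $O(\varepsilon^2d)$ spoiled messages. Its other messages come from nodes that were active at time $n$. Counting edges gives
$$N_{n+1}\le(1+O(\varepsilon^2))N_n.\tag{11}$$

*Regular edges.* For $n\ge2$, call $(i,j)$ *regular* if both $M^{n+1}_{ij}$ and $M^n_{ji}$ are clean. Let $u_j$ be the fraction of irregular edges into $j$. On an irregular edge, either $M^{n+1}_{ij}$ is spoiled, or $i$ is active at time $n$ and $M^n_{ji}$ is spoiled. Therefore
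$$\sum_{j\text{ active at }n+1}u_j=O(\varepsilon^2)(N_{n+1}+N_n)=O(\varepsilon^2N_n).\tag{12}$$

Let $(i,j)$ be regular, and put $\lambda=x^n_i\in\mathcal Y$. We claim that
$$\hat M_{ij}(0)\ge Ka(\lambda)-15,\qquad \hat M_{ij}(r)\ge U(r,\lambda),\qquad \hat M_{ij}(s)\le U(s,\lambda)\quad(1\le s<r).\tag{13}$$
By (8), $M^n_{ji}$ varies by at most $5$ on $\mathcal Y$. So $\rho(\lambda)\ge-15$, and $\rho(t)\le-5$ for $t>\lambda$. The first inequality follows.

For the second, use (8) if $\lambda=r$. If $\lambda<r$, then $\rho$ attains its maximum on $\mathcal Y$ at some $t\ne r$, and so $\hat M_{ij}(r)\ge0$.

For the third, note that $U(s,\lambda)=0$ unless $s=\lambda=1$, so outside this case (8) suffices. If $s=\lambda=1$, then $\rho(1)=0$, and every other term in the maximum defining $\hat M_{ij}(1)$ is at most $-5$. Thus $\hat M_{ij}(1)=-w(1)$.

*The labels have small defect.* Let $j$ be active at time $n+1$, and consider the pair $(x^n,x^{n+1})$. We bound the three terms of $e_j$. First, $f_j(0)\le u_j$.

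Second, in (10) regular terms are at least $Ka(x^n_i)-15$, and the others are at least $-K$. Hence
$$\frac1d\sum_{i\in\partial j}a(x^n_i)\le20\varepsilon+3u_j.$$

Third, let $s=x^{n+1}_j$. If $s=r$, the last term of $e_j$ is zero. Otherwise $R^{n+1}_j(s)>R^{n+1}_j(r)$, so
$$0\le g(s)-g(r)+\frac1d\sum_{i\in\partial j}\big(\hat M_{ij}(s)-\hat M_{ij}(r)\big)+4\varepsilon^2.$$
By (13), regular terms are at most $U(s,x^n_i)-U(r,x^n_i)$. Other clean terms are at most $4$. The $O(\varepsilon^2d)$ spoiled terms are at most $4K$ each. It follows that $\pi_j(r)-\pi_j(s)\le O(\varepsilon+u_j)$.

By (11) and (12), we conclude that $D(x^n,x^{n+1})=O(\varepsilon N_n)$ for $n\ge2$.

*Decay.* Apply Proposition 4.2 to $x^n,\dots,x^{n+130}$. By (11), the increases of the active count in this window total $O(\varepsilon N_n)$. Its total variation is therefore $N_n-N_{n+130}+O(\varepsilon N_n)$, and we obtain
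$$N_n\le C_0\big(N_n-N_{n+130}+O(\varepsilon N_n)\big).$$
Since $C_0$ does not depend on $\varepsilon$, for small $\varepsilon$ this gives
$$N_{n+130}\le\Big(1-\frac1{2C_0}\Big)N_n.$$
The integer $N_n$ thus reaches zero within $O(\log|S|)$ steps. By (11) it stays there. □

**Proposition 5.2** *There is an absolute constant $C$ such that, for every $\beta>0$ and every finite admissible graph, LBP has a unique fixed point $m^*$. From every initialization, on every directed edge, and for every $n\ge0$,*
$$\|m^n_{ij}-m^*_{ij}\|_{TV}\le|S|^C\,2^{-n}.$$

**Proof:** Use the coordinates $z_{ij}(s)=\beta(M_{ij}(s)-M_{ij}(0))$ for $s\in\mathcal Y$. Let $Q$ be the set of message vectors with no active node and with $\delta(M_{ij})\le2L$ on every edge. It is defined by linear inequalities, so it is convex.

Let $q_s$ be the probability vector proportional to the terms of the sum in (7). On $Q$ we have $q_s(t)\le e^{-\beta_0}$ for all $s\in\mathcal X$ and $t\in\mathcal Y$. The updated vector $z'$ satisfies
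$$\frac{\partial z'_{ij}(s)}{\partial z_{ki}(t)}=q_s(t)-q_0(t)\qquad(k\in\partial i\setminus j).$$
On $Q$ the update is therefore Lipschitz in the maximum norm, with constant $3de^{-\beta_0}\le\frac12$. Moreover
$$z'_{ij}(s)=\beta\big(\tilde U(s,0)-\tilde U(0,0)\big)+\ln\frac{q_0(0)}{q_s(0)},$$
so the image of $Q$ has diameter at most $1$.

By Proposition 5.1, every run lies in $Q$ from time $n_0$ on. Any two runs are thus within $2^{n_0+1-n}$ of each other at each time $n>n_0$. Comparing a run with its time shifts shows that it converges. All runs have the same limit, which is the unique fixed point. Finally, the total variation distance between two messages is at most twice their distance in the $z$ coordinates, and $2^{n_0+2}\le|S|^C$. □

In summary, LBP converges on every finite admissible graph at every coupling strength. In the range of Proposition 4.1, Proposition 3.2 shows that the factor $|S|^C$ cannot be replaced by $|S|^{o(1)}$.

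## 6 The Gibbs Sampler and Invariant Measures

The phases of Proposition 4.1 might still be expected to trap a local sampler on some finite graph. The counting inequality rules this out as well.

**Unstable Nodes**

Put $\gamma=\max(\beta,\beta_0)$. On a finite admissible graph, write the Gibbs measure as proportional to $e^{-\gamma H}$, where $H$ vanishes on the all-zero configuration. Changing one node changes $H$ by at most $B=13dL$. Call a node of the support *unstable* if some change of its state lowers $H$ by at least $1$.

**Proposition 6.1** *There is an absolute constant $c>0$ such that the following hold for every $\beta>0$ and every configuration $\omega$ whose support has $N$ nodes.*

*(1) At least $cN$ nodes are unstable.*

*(2) If a nonzero node has at least $d/4$ zero neighbors, setting it to $0$ lowers $H$ by at least $1$.*

*(3) $N\le H(\omega)\le BN$.*

**Proof:** If $\beta<\beta_0$, setting any nonzero node to $0$ lowers $H$ by at least $10dL-3dL$. This gives parts (1) and (2).

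Let $\beta\ge\beta_0$, and use the notation of Section 4.3 with $x=y=\omega$. Changing $\omega_j=s\neq0$ to $0$ lowers $H$ by at least
$$(L-2K)\,d\,f_j(0)+K\sum_{i\in\partial j}a(\omega_i)-4d.$$
This gives part (2). If $j$ is not unstable, it also gives $f_j(0)=O(\varepsilon^2)$ and $\frac1d\sum_ia(\omega_i)\le5\varepsilon$. Changing $s$ to $r$ lowers $H$ by at least
$$d\big(\pi_j(r)-\pi_j(s)-3Kf_j(0)-2\varepsilon^2\big).$$
Hence $e_j=O(\varepsilon)$ unless $j$ is unstable. If there are $N'$ unstable nodes, Proposition 4.2 for the constant sequence gives
$$N\le130\,C_0\big(O(\varepsilon)N+7N'\big).$$
This proves part (1).

The upper bound in part (3) is immediate. For the lower bound, repeatedly make a change that lowers $H$ by at least $1$. By part (1) the process ends only at the all-zero configuration, so it takes at least $N$ steps. □

**Rate of Mixing**

One step of the *Gibbs sampler* resamples a uniformly chosen node from its conditional law. The union bound in the next proof, over connected sets containing a positive fraction of rare events, follows the idea of $\alpha$-percolation in [3].

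**Proposition 6.2** *For every $\beta>0$ and every finite admissible graph, the Gibbs sampler is within $1/4$ of the Gibbs measure in total variation after $C_d|S|\log|S|$ steps, from every initial configuration. The constant $C_d$ depends only on $d$.*

**Proof:** Work in continuous time. Each node has a rate-one Poisson clock whose rings carry independent uniform marks in $[0,1]$. An update applies the inverse conditional distribution function to the mark, with state $0$ first. We use time blocks of length $\tau$, choosing $\tau$ large in terms of $d$, and then $\beta_0$ large in terms of $\tau$ and $d$.

*Decay inside a set.* Run the dynamics on $\Lambda\subseteq S$ with all other nodes held at $0$. Let $\mathcal L$ be its generator. Put $c'=c/(6B)$, and let $1\le\theta\le1+c'\tau$.

A state that raises $H$ by $x>0$ is chosen with probability at most $e^{-\gamma x}$, and
$$e^{-\gamma x}(e^{\theta x}-1)\le\frac\theta{\gamma-\theta}\le\frac1{3\tau}.$$
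An update at an unstable node lowers $H$ by at least $\frac12$ with probability at least $1-3e^{-\gamma/2}\ge\frac12$. Since $\frac12(1-e^{-1/2})>\frac16$, Proposition 6.1 gives
$$\mathcal Le^{\theta H}\le\big(|\Lambda|/\tau-c'H\big)e^{\theta H}.$$
Take $\theta=1+c'u$ at time $u$ and integrate. At time $\tau$ we obtain $\mathbb E\,e^{(1+c'\tau)H}\le e^{(B+1)|\Lambda|}$. Thus, from any initial configuration,
$$\mathbb P\big(\text{the support at time }\tau\text{ has at least }|\Lambda|/48\text{ nodes}\big)\le e^{(B+1-c'\tau/48)|\Lambda|}.\tag{14}$$

*Bad sets.* Now run two copies on $S$ with the same clocks and marks. Let $Z_l$ be the union of their supports at time $l\tau$. Let $O_l$ be the union of their supports over the block $[l\tau,(l+1)\tau]$. Call a nonempty set $\Lambda$ *bad in block $l$* if it is a union of connected components of $O_l$ and
$$|\Lambda\cap Z_l|\le|\Lambda|/6\qquad\text{or}\qquad|\Lambda\cap Z_{l+1}|\ge|\Lambda|/24.$$
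With $\alpha=(4e(d+2))^{-28}$, we claim that every fixed nonempty $\Lambda$ satisfies
$$\mathbb P\big(\Lambda\text{ is bad in block }l\ \big|\ \text{the history up to time }l\tau\big)\le\alpha^{|\Lambda|}.\tag{15}$$

Suppose that $\Lambda$ is a union of components of $O_l$. Its outer boundary is then $0$ throughout the block, so on $\Lambda$ both copies coincide with the restricted dynamics. The second alternative therefore has probability at most twice the bound in (14).

For the first alternative, call a mark *large* if it exceeds $1-3e^{-\beta_0}$. Consider a node of $\Lambda\setminus Z_l$ with no large mark in the block. By Proposition 6.1(2), when it first becomes nonzero in either copy, more than $3d/4$ of its neighbors are already nonzero in that copy. These neighbors lie in $\Lambda$. Each of the at most $d|\Lambda|/2$ edges inside $\Lambda$ is counted at most once in this way, so there are at most $2|\Lambda|/3$ such nodes.

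The first alternative thus requires large marks at $|\Lambda|/6$ or more nodes of $\Lambda$. This has probability at most $2^{|\Lambda|}(3\tau e^{-\beta_0})^{|\Lambda|/6}$. Taking $\tau$ and then $\beta_0$ large proves (15).

*Tracing a disagreement.* Put $l_1=\lceil\log_2|S|\rceil$ and $m=2l_1+4$. Suppose that the copies disagree at node $v$ at time $m\tau$. Let $\Lambda_{m-1}$ be the component of $v$ in $O_{m-1}$. Recursively, let $\Lambda_{l-1}$ be the union of the components of $O_{l-1}$ that meet $\Lambda_l\cap Z_l$.

If the copies agreed on $\Lambda_l$ at time $l\tau$, they would agree there throughout the block. By backward induction, each $\Lambda_l$ contains a disagreement at time $l\tau$, and so is nonempty.

Write $b_l=|\Lambda_l|$ and $V_l=b_l+\dots+b_{m-1}$. There is some $l_0\le l_1$ with $b_{l_0}\le V_{l_0}/2$. Otherwise $V_l>2V_{l+1}$ for all $l\le l_1$, and we would have $b_0>V_0/2>2^{l_1}\ge|S|$. Put $V=V_{l_0}$, and note that $V\ge m-l_1$.

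Let $b^*_l=b_l$ if $\Lambda_l$ is bad in block $l$, and $b^*_l=0$ otherwise. Since $\Lambda_l\cap Z_l\subseteq\Lambda_{l-1}\cap Z_l$,
$$b_l\le b^*_l+6|\Lambda_{l-1}\cap Z_l|\le b^*_l+6b^*_{l-1}+\tfrac14b_{l-1}.$$
Summing over $l>l_0$ gives $\sum_{l\ge l_0}b^*_l\ge V/28$.

The set $\bigcup_{l\ge l_0}\Lambda_l\times\{l\}$ contains $(v,m-1)$ and has size $V$. It is connected in the Cartesian product of the graph with $\mathbb Z$, which has degree $d+2$. For each $v$ there are at most $(e(d+2))^V$ such sets, and at most $2^V$ choices of the bad layers. Applying (15) block by block,
$$\mathbb P(\text{disagreement at time }m\tau)\le|S|\sum_{V\ge m-l_1}\big(2e(d+2)\alpha^{1/28}\big)^V=|S|\,2^{l_1+1-m}\le\tfrac18.$$
By Markov's inequality, at most $8m\tau|S|$ updates occur by time $m\tau$ with probability at least $7/8$. The coupled discrete chains have therefore met after that many steps with probability at least $3/4$. □

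**Invariant Gibbs Measures**

Call a measure on $\mathcal X^{\mathbb T}$ *invariant* if it is preserved by every color-preserving automorphism of $\mathbb T$.

**Proposition 6.3** *For every $\beta>0$ there is exactly one invariant Gibbs measure on $\mathbb T$.*

**Proof:** By Brouwer's theorem the update (1) has a fixed point in which each message depends only on the color of its edge. The corresponding Markov chain is an invariant Gibbs measure.

For uniqueness, fix a node $o$. The proof of Proposition 4.2 uses finiteness only to count the edges of each color from either end. It therefore applies to invariant random configurations, with $|P|$ replaced by $\mathbb P(o\in P)$ and sums over nodes replaced by expectations at $o$. The required symmetry holds because every edge is reversed by a color-preserving automorphism. Instability is a local property, so the proof of Proposition 6.1(1) gives
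$$\mathbb P(o\text{ is unstable})\ge c\,\mathbb P(\omega_o\ne0)\tag{16}$$
for every invariant random configuration $\omega$.

Let $\omega$ and $\omega'$ be independent samples of two invariant Gibbs measures. Let $Z$ be the union of their supports, $I$ the union of the infinite components of $Z$, and $p=\mathbb P(o\in I)$. Setting either sample to $0$ outside $I$ changes no state in $I$ or adjacent to it. Applying (16) to these two modified configurations gives
$$cp\le\mathbb P(o\in I,\ o\text{ unstable in }\omega)+\mathbb P(o\in I,\ o\text{ unstable in }\omega').$$

Let $F$ be the event that some neighbor of $o$ lies in an infinite component of $Z\setminus\{o\}$. It contains $\{o\in I\}$, has probability at most $dp$, and is determined by the states away from $o$. Given those states, $o$ is unstable in each sample with probability at most $3e^{-\gamma}$. Hence $cp\le6de^{-\beta_0}p$, and $p=0$ for large $\beta_0$.

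Almost surely, then, the samples have no infinite path of disagreement. Two Gibbs measures for the same nearest-neighbor specification are equal whenever independent samples have this property, by the theorem of van den Berg [14]. □

The phases of Proposition 4.1 are thus inhomogeneous. Inhomogeneous low-temperature states on trees are familiar from other models [2]. Here they coexist with a single invariant Gibbs measure.

## 7 Conclusions

We have shown that uniqueness of the Gibbs measure on the computation tree is not necessary for parallel LBP to converge globally on all finite covers. It is necessary with two states, or when the convergence time is sublogarithmic. With three states and logarithmic time, the uniqueness threshold can be finite while the convergence threshold is infinite. In the same models the phase transition does not prevent $O(|S|\log|S|)$ mixing of the Gibbs sampler on any finite graph with that computation tree.

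Our examples need a large degree and a strong fixed self-potential, and we have not tried to optimize either. We do not know whether there is a three-state example with a single symmetric interaction matrix.
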